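# Sharp Sample Sizes for Exact Recovery of a Random Cluster by the Square-Root Clustered Lasso under the Best Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many observations the square-root clustered Lasso needs to return a cluster of equal coefficients exactly, when the design, the tuning parameters and the positive noise level may all be chosen in its favor. The noise is Gaussian and the columns are normalized. Each of the $p$ coefficients is independently one with probability $s/p$ and zero otherwise, where $s\to\infty$ and $s/p\to0$. For fixed $\alpha\in(0,1)$, we seek the least sample size at which some design recovers a proportion $\alpha$ of the supports, each with probability greater than $1/2$. We prove that it has order $\min\{p,s^2\}$. More precisely, it is asymptotic to $p$ when $p\ll s^2$, to $s^2/(2\log(1/\alpha))$ when $s^2\ll p\ll s^{5/2}/\sqrt{\log s}$, and to $s^2/\log(1/\alpha)$ when $p\gg s^{5/2}$. In the window between the last two regimes, the constant is determined only within a factor of two. The lower bounds hold for every design and allow the tuning to depend on both the data and the true support.

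## 1 Introduction

Penalties on pairwise differences are used in high-dimensional regression to select variables and to merge equal effects in a single step. Consider the model

$$y=X\beta^0+\sigma\epsilon,\qquad \epsilon\sim N(0,I_n),\qquad \sigma>0,\tag{1.1}$$

where $n\ge2$ and the columns of $X\in\mathbb R^{n\times p}$ satisfy $\|X_j\|_2=\sqrt n$. The clustered Lasso of She (2010) adds to the least-squares loss the penalty

$$J(\beta)=\lambda_1\|\beta\|_1+\lambda_2\sum_{i<j}|\beta_i-\beta_j|,\qquad\lambda_1,\lambda_2>0.$$

Wang, Xiao and Shi (2026) combined this penalty with the loss of Belloni et al. (2011) to obtain the square-root clustered Lasso (SRCL),

$$\min_{\beta\in\mathbb R^p}\Big\{\frac1{\sqrt n}\|y-X\beta\|_2+J(\beta)\Big\}.\tag{1.2}$$

They proved a prediction error bound of Lasso type under a compatibility condition, and listed support recovery as future work. Since coefficient clustering motivates the method, it is natural to ask whether their theory can be extended to recover the support together with its clusters.

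She (2010) already observed that exact clustering is rarely seen in applications, and studied the matter asymptotically. Wainwright (2009) showed that the irrepresentable condition is necessary for the Lasso to recover signs with probability above $1/2$. Bogdan et al. (2022) and Graczyk et al. (2023) obtained such conditions for SLOPE and for general polyhedral penalties, and Hejný et al. (2024) computed limiting recovery probabilities for fixed $p$. Figueiredo and Nowak (2014) showed that ordered $\ell_1$ penalties merge strongly correlated columns, while Behdin et al. (2026) proved cluster recovery for a nonconvex fusion method. These results describe recovery for a given design or class of designs. They do not say how few rows a design can have if the clustered Lasso is to recover its clusters.

We answer this question for the simplest clustered signal, the indicator vector $\beta^0=\mathbf 1_S$ of a set $S$.

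**Definition 1.** A nonempty set $S$ is *recoverable* by $X$ if, for some $\sigma>0$, the following event has probability greater than $1/2$ under (1.1) with $\beta^0=\mathbf 1_S$: there exist $\lambda_1,\lambda_2,b>0$ such that $b\mathbf 1_S$ solves (1.2).

This definition is generous to the estimator. The noise may be arbitrarily small, and the tuning may depend on $S$ and on $\epsilon$.

Let $S$ contain each index independently with probability $q=s/p$. We write $n_\alpha$ for the least $n\ge2$ such that some normalized $n\times p$ design satisfies $\mathbb P(S\text{ is recoverable})\ge\alpha$.

**Assumption 1.** The level $\alpha\in(0,1)$ is fixed, $s\to\infty$ and $q\to0$. We put $\ell=\log(1/\alpha)$.

Under Assumption 1, Theorem 4 shows that $n_\alpha\asymp\min\{p,s^2\}$ and that

$$n_\alpha\sim\begin{cases}p,& p\ll s^2,\\[1mm] s^2/(2\ell),& s^2\ll p\ll s^{5/2}/\sqrt{\log s},\\[1mm] s^2/\ell,& p\gg s^{5/2}.\end{cases}\tag{1.3}$$

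For comparison, about $2s\log p$ Gaussian observations let the Lasso find the support when the noise is small (Wainwright 2009). Thus, when $s\log p\ll\min\{p,s^2\}$, the Lasso finds $S$ at sample sizes where no design and no tuning make SRCL return a single value on $S$ and zero elsewhere, with probability above $1/2$, for a fixed proportion of supports. When $p\ll s^2$, SRCL needs essentially as many observations as ordinary least squares.

The reason is that only about $s$ of the $p$ difference terms acting on a coefficient hold it to its cluster. The correlations inside the cluster must therefore balance to relative accuracy about $s/p$. We show that this forces $S$ to avoid nearly every noticeably correlated pair of columns, which is a birthday problem. The best designs split the columns into almost orthogonal groups. Each group costs one row when $p\ll s^{5/2}/\sqrt{\log s}$ and two rows when $p\gg s^{5/2}$.

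Section 2 collects the tools and derives two necessary conditions for recovery. Section 3 turns these conditions into properties of the Gram matrix. Section 4 proves the lower bounds, Section 5 constructs matching designs, and Section 6 concludes.

**Notation.** We write $G=X^\top X/n$, $g=G\mathbf 1_S$, $\xi_j=\mathbf 1\{j\in S\}$ and $v(K)=\sum_{j\in K}v_j$. The symbols $\|\cdot\|_F$, $\dagger$ and $\mathbf e_k$ denote the Frobenius norm, the pseudoinverse and a coordinate vector. We put $\psi(u)=\min\{u^2,1\}$. The relation $u\ll v$ means $u/v\to0$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\alpha$ and on a fixed accuracy parameter $\tau$, but never on the design.

## 2 Preliminaries

### 2.1 Basic Concepts and Known Results

Let $\phi$ be the piecewise linear function on $[0,\infty)$ with $\phi(k)=k(k-1)/2$ at the integers, and put $t(N,m)=m\phi(N/m)$. For integers $N$ and $m$, this is the number of pairs inside groups when $N$ items are split into $m$ groups as equally as possible. We use the following known results.

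**(F1)** (Esseen 1968.) Let $Y_k$ be independent random variables with independent copies $Y_k'$. There is an absolute constant $C$ such that, for every $\theta>0$,

$$\mathbb P\Big(\Big|\sum_kY_k\Big|\le\theta\Big)\le C\Big(\sum_k\mathbb E\,\psi\big((Y_k-Y_k')/\theta\big)\Big)^{-1/2}.$$

**(F2)** (Harris and Janson inequalities; Alon and Spencer 2016.) Suppose a graph on $\{1,\dots,p\}$ has $N$ edges and maximum degree at most $d$. The probability that $S$ contains no edge lies between $(1-q^2)^N$ and $\exp(-q^2N+q^3Nd)$.

**(F3)** (Turán's theorem.) A graph with $N$ vertices and independence number $m$ has at least $t(N,m)$ edges.

**(F4)** (Avron and Boutsidis 2013, Theorem 3.1, extending de Hoog and Mattheij 2007.) Let $Y\in\mathbb R^{r\times N}$ have orthonormal rows, and let $r\le k<N$. Some set $B$ of $k$ columns satisfies $\operatorname{rank}Y_B=r$ and

$$\|Y_B^\dagger\|_F^2\le \frac{r(N-r+1)}{k-r+1}.$$

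**(F5)** (See Alon 2009.) Every symmetric matrix $A$ satisfies $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$.

Our bounds are stated in terms of the solution $m_\alpha\in(0,p)$ of

$$q^2t(p,m_\alpha)=\ell.\tag{2.1}$$

Asymptotically, $m_\alpha$ is the number of groups needed for the elements of $S$ to fall into distinct groups with probability $\alpha$.

**Lemma 1.** *Equation (2.1) has a unique solution, and*

$$(1/p+2\ell/s^2)^{-1}\le m_\alpha\le\min\{p,\ s^2/(2\ell)\}.\tag{2.2}$$

*If $m\ge m_\alpha$, then $q^2t(p,m)\le\ell m_\alpha/m$. If $0<m\le\gamma m_\alpha$, then $q^2t(\gamma p,m)\ge\gamma^2\ell m_\alpha/m$.*

*Proof.* On $[k,k+1]$ we have $\phi(x)=kx-k(k+1)/2$. Hence $\chi(x):=\phi(x)/x^2$ is nondecreasing, vanishes exactly on $(0,1]$, and lies between $(1-1/x)/2$ and $1/2$. All claims follow from the identity $q^2t(\gamma p,m)=\gamma^2s^2\chi(\gamma p/m)/m$. ∎

### 2.2 Preliminary Results on Optimality Conditions

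The first lemma is the standard level-set description of the subdifferential of a cut function; see Bach (2011).

**Lemma 2.** *A vector $v$ belongs to $\partial J(\mathbf 1_S)$ if and only if $v(S)=J(\mathbf 1_S)$ and $|v(K)|\le J(\mathbf 1_K)$ for all $K$. If these inequalities are strict for all nonempty $K\ne S$, then $\langle v,\beta\rangle=J(\beta)$ only when $\beta$ is a nonnegative multiple of $\mathbf 1_S$.*

*Proof.* Since $J$ is a norm, $v\in\partial J(\mathbf 1_S)$ means that $\langle v,\beta\rangle\le J(\beta)$ for all $\beta$, with equality at $\mathbf 1_S$. Let $K_u^\pm=\{j:\pm\beta_j>u\}$. Both claims follow from

$$J(\beta)-\langle v,\beta\rangle=\int_0^\infty\big[J(\mathbf 1_{K_u^+})-v(K_u^+)+J(\mathbf 1_{K_u^-})+v(K_u^-)\big]\,du.\qquad∎$$

**Definition 2.** A set $S$ is *$\theta$-flat* if $|g_i-g_j|\le\theta$ for all $i,j\in S$. A nonempty set $S$ is *$\lambda$-separated* if, for every $u\ge0$, at most $u/\lambda$ indices $j\notin S$ satisfy $g_j\ge\min_{i\in S}g_i-u$.

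The symmetry argument in the next proof is that of Wainwright (2009) and Graczyk et al. (2023, Theorem 4.6).

**Lemma 3.** *If $S$ is recoverable, then there is $\lambda_S>0$ such that $S$ is $2|S|\lambda_S$-flat and $\lambda_S$-separated.*

*Proof.* Let $\mathcal K$ be the union of the sets $\partial J(\mathbf 1_S)$ over $\lambda_1,\lambda_2>0$. Since $J$ is linear in $(\lambda_1,\lambda_2)$, the set $\mathcal K$ is closed under addition and positive scaling.

Almost surely, $y$ is not a multiple of $X\mathbf 1_S$. If $b\mathbf 1_S$ solves (1.2), its residual is then nonzero, and optimality gives

$$(1-b)g+\sigma X^\top\epsilon/n\in\mathcal K.$$

This holds for some $b$ with probability above $1/2$. By symmetry, it holds at both $\epsilon$ and $-\epsilon$ for some $\epsilon$. Adding the two inclusions gives $b'g\in\mathcal K$ for some real $b'$. Every $v\in\mathcal K$ has $v(S)>0$, and $g(S)\ge0$. Hence $b'>0$, and $g\in\partial J(\mathbf 1_S)$ for some $\lambda_1,\lambda_2>0$.

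Put $k=|S|$ and $w_i=\lambda_1+\lambda_2(p-2i+1)$, so that $J(\mathbf 1_K)=w_1+\dots+w_{|K|}$. For $i\in S$, Lemma 2 applied to $\{i\}$ and $S\setminus\{i\}$ gives $w_k\le g_i\le w_1$. Thus $S$ is $2k\lambda_2$-flat.

Now suppose that $r\ge1$ indices outside $S$ satisfy $g_j\ge\min_Sg-u$. Applying Lemma 2 to their union with $S$ yields

$$r(w_k-u)\le w_{k+1}+\dots+w_{k+r}=r\big(w_k-\lambda_2(r+1)\big).$$

Hence $r\le u/\lambda_2$, and we take $\lambda_S=\lambda_2$. ∎

## 3 Gram Matrix Analysis

### 3.1 Consequences of Flatness

We first show that flatness forces most entries of $G$ to be close to one constant.

**Lemma 4.** *Suppose that $s\ge1$, $q\le1/2$, $\theta>0$ and $\mathbb P(S\text{ is }\theta\text{-flat})\ge\alpha$. There are $c\in\mathbb R$ and $C_0=C_0(\alpha)\ge1$ such that*

$$\sum_{i,j}\psi\big((G_{ij}-c)/\theta\big)\le C_0\,p/q.\tag{3.1}$$

*Proof.* Let $F$ be the event that $S$ is $\theta$-flat. Let $\mathcal B$ be the set of pairs $\{i,j\}$ with $\mathbb P(F\mid i,j\in S)<\alpha/2$, and let $N$ count the pairs of $\mathcal B$ inside $S$. Then

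$$\operatorname{Cov}(N,\mathbf 1_F)\le-\tfrac\alpha2\,\mathbb EN,\qquad\operatorname{Var}N\le(q^2+2pq^3)|\mathcal B|\le3s\,\mathbb EN.$$

The Cauchy–Schwarz inequality gives $\mathbb EN\le3s/\alpha^2$, that is, $|\mathcal B|\le3p/(\alpha^2q)$.

Put $D_{ij}=\sum_k\psi((G_{ik}-G_{jk})/\theta)$. Since $G$ is symmetric with unit diagonal, for distinct $i,j\in S$ we have

$$g_i-g_j=\sum_{k\ne i,j}\xi_k(G_{ik}-G_{jk}).$$

If $\{i,j\}\notin\mathcal B$, this sum lies in $[-\theta,\theta]$ with probability at least $\alpha/2$. Then (F1) gives $D_{ij}\lesssim1/q$. For pairs in $\mathcal B$ we use $D_{ij}\le p$. Altogether, $\sum_{i,j}D_{ij}\lesssim p^2/q$.

Finally, we pass from $G_{ij}$ to $G_{i'j'}$ through $G_{i'j}$ and use $\psi(u+v)\le2\psi(u)+2\psi(v)$. This gives

$$\sum_{i,j,i',j'}\psi\big((G_{ij}-G_{i'j'})/\theta\big)\le4p\sum_{i,j}D_{ij}\lesssim p^3/q.$$

Thus (3.1) holds with $c=G_{i'j'}$ for some $(i',j')$. ∎

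Given $c$ and a threshold $\Theta>0$, put $A=G-c\mathbf 1\mathbf 1^\top$. Join distinct indices $i,j$ by an edge when $|A_{ij}|>\Theta$. Let $E$ be the matrix obtained from $A$ by setting the diagonal and the entries on edges to zero.

For an index set $V$, let $e(V)$ be the number of edges inside $V$, and let $\deg_V(i)$ be the number of neighbors of $i$ in $V$. We call $V$ *$\eta$-thin* if

$$q\deg_V(i)\le\eta\quad\text{and}\quad q\sum_{j\in V}E_{ij}^2\le\eta\,\Theta^2\qquad\text{for all }i\in V.$$

The next lemma shows that an edge of a thin set is very unlikely to lie in a flat support.

**Lemma 5.** *If $0<\eta<1$ and $V$ is $\eta$-thin, then*

$$\mathbb P(S\text{ is }\Theta/2\text{-flat})\le\exp(-q^2e(V))+111\sqrt\eta.$$

*Proof.* Put $\mu=q^2e(V)$, $M=\eta^{-1/2}$ and $r=\lceil M/q\rceil$, so that $M\le qr\le2M$. If $|V|<r$, then $\mu\le\sqrt\eta$ and the claimed bound exceeds one. We therefore assume $|V|\ge r$.

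Condition on $S\setminus V$. For $i\in S\cap V$,

$$g_i=1+c(|S|-1)+h_i+Z_i+\sum_{j\in S\cap V,\ j\text{ adjacent to }i}A_{ij},\tag{3.2}$$

where

$$h_i=\sum_{j\in S\setminus V}A_{ij}+q\sum_{j\in V}E_{ij},\qquad Z_i=\sum_{j\in V}(\xi_j-q)E_{ij}.$$

The numbers $h_i$ are now fixed. Each $Z_i$ is independent of $\xi_i$ and of the indicators of the neighbors of $i$. Chebyshev's inequality gives $\mathbb P(|Z_i|>\Theta/4)\le16\eta$.

Let $V^-$ and $V^+$ consist of $r$ indices of $V$ with the smallest and the largest values of $h_i$, respectively. At most $2r\eta/q\le4\sqrt\eta/q^2$ edges inside $V$ meet $V^-\cup V^+$. Let $\mathcal E$ consist of the other edges inside $V$, keeping only $\lceil M/q^2\rceil$ of them if there are more. Then $\mu':=q^2|\mathcal E|$ satisfies

$$\min\{\mu-4\sqrt\eta,\ M\}\le\mu'\le2M.$$

Consider four events.

1. $S$ misses $V^-$ or $V^+$. The probability is at most $2\exp(-M)\le2\sqrt\eta$.
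2. Some $z\in S\cap(V^-\cup V^+)$ has a neighbor in $S\cap V$ or has $|Z_z|>\Theta/4$. The probability is at most $2qr\cdot17\eta\le68\sqrt\eta$.
3. Some edge $\{i,j\}\in\mathcal E$ with $i<j$ lies in $S$, and $i$ has another neighbor in $S\cap V$ or has $|Z_i|>\Theta/4$. The probability is at most $17\eta\mu'\le34\sqrt\eta$.
4. No edge of $\mathcal E$ lies in $S$. By (F2), the probability is at most $\min\{1,\exp(-\mu'+2\sqrt\eta)\}\le\exp(-\mu)+7\sqrt\eta$.

Suppose none of these occurs. Take an edge $\{i,j\}\in\mathcal E$ inside $S$, with $i<j$. If $A_{ij}>\Theta$, choose $z\in S\cap V^-$. Then $h_z\le h_i$, and (3.2) gives $g_i-g_z>\Theta/2$. If $A_{ij}<-\Theta$, any $z\in S\cap V^+$ gives $g_z-g_i>\Theta/2$. In both cases $S$ is not $\Theta/2$-flat. Adding the four probabilities completes the proof. ∎

**Lemma 6.** *Let Assumption 1 hold, fix $\tau\in(0,1)$, and suppose that $\mathbb P(S\text{ is }\theta\text{-flat})\ge\alpha$ for some $\theta>0$. For all large $s$, there are $c$, $\Theta\asymp\theta$ and a $1$-thin set $U$ such that*

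$$|U|\ge(1-\tau)p,\qquad q^2e(U)\le\log(1/\alpha)+\tau.$$

*Proof.* Take $c$ from Lemma 4, and define $\eta$ by $111\sqrt\eta=\alpha(1-\exp(-\tau))$. Whenever $\Theta\ge2\theta$, Lemma 5 gives

$$q^2e(V)\le\log(1/\alpha)+\tau\qquad\text{for every }\eta\text{-thin }V.\tag{3.3}$$

It remains to find a large $\eta$-thin set.

First, we choose the threshold. For every real $u$,

$$\sum_{k\ge1}4^{-k}u^2\,\mathbf 1\{|u|\le2^k\}\le\tfrac43\psi(u).$$

By (3.1), some $\Theta=2^k\theta$ with $1\le k\le\lceil4C_0/(\tau\eta)\rceil$ satisfies $q\sum_{i,j}E_{ij}^2\le\tau\eta\Theta^2p/3$. Also by (3.1), the degrees sum to at most $C_0p/q$. Put $L=3C_0/\tau$. Markov's inequality gives a set $U_0$ of at least $(1-2\tau/3)p$ indices, each of degree at most $L/q$ and with $q\sum_jE_{ij}^2\le\eta\Theta^2$.

Second, we bound $e(U_0)$. Keep each index of $U_0$ independently with probability $\gamma=\eta/(8L)$. Let $V$ consist of the kept indices that have at most $\eta/q$ kept neighbors. This set is $\eta$-thin.

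Given that both ends of an edge are kept, the expected number of kept neighbors of either end is at most $1+\gamma L/q$. This is at most $\eta/(4q)$ once $q\le\eta/8$. Each edge inside $U_0$ therefore lies in $V$ with probability at least $\gamma^2/2$. Taking expectations in (3.3) gives $e(U_0)\lesssim q^{-2}$.

Consequently, only $O(1/q)=o(p)$ indices of $U_0$ have $\deg_{U_0}(i)>\eta/q$. Deleting them leaves an $\eta$-thin set $U$ with $|U|\ge(1-\tau)p$, and (3.3) applies to $U$. ∎

### 3.2 Consequences of Separation

Separation limits how tightly the columns can be packed.

**Lemma 7.** *Suppose that $\mathbb P(S\text{ is }\lambda\text{-separated})\ge\delta>0$. Let $Q_1,\dots,Q_R$ be disjoint sets of $k$ indices, with $G_{ij}\ge1-u$ whenever $i$ and $j$ lie in the same set. If $16/\delta\le k\le1/q$ and $Rqk\ge44/\delta$, then*

$$u\ge\delta\lambda Rqk^2/192.$$

*Proof.* Let $\mathcal I$ be the collection of those sets that meet $S$ exactly once. Its size is binomial with mean $Rqk(1-q)^{k-1}\ge Rqk\exp(-1)$. By Chebyshev's inequality, $|\mathcal I|\ge Rqk/6$ with probability at least $1-\delta/4$.

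For $Q\in\mathcal I$, order its elements $j$ by $f_j=\sum_{z\in S\setminus Q}G_{jz}$, breaking ties by index. Given $\mathcal I$ and $S\setminus Q$, the element $i$ of $S\cap Q$ is uniform on $Q$. Call $Q$ bad if $i$ is among the top $r=\lfloor\delta k/8\rfloor$ elements. This has conditional probability at most $\delta/8$. Hence, with probability at least $1-\delta/4$, at most half of the sets in $\mathcal I$ are bad.

Each set in $\mathcal I$ that is not bad contains at least $r\ge\delta k/16$ indices $j\notin S$ with

$$g_j=f_j+G_{ji}\ge f_i+1-u=g_i-u\ge\min_Sg-u.$$

With probability at least $1-\delta/2$, there are thus at least $\delta Rqk^2/192$ such indices. Some $\lambda$-separated set lies in this event, and for that set the count is at most $u/\lambda$. ∎

## 4 Sample Size Lower Bound Analysis

Throughout this section, Assumption 1 holds and $X$ runs through any sequence of normalized designs satisfying

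$$\mathbb P(S\text{ is recoverable})\ge\alpha.\tag{4.1}$$

The scale $\lambda_S$ may vary with $S$. We begin by finding a single scale at which both flatness and separation can be used.

**Lemma 8.** *Fix $\tau\in(0,1/10)$ and put $\delta=\alpha(1-\exp(-\tau))/2$. For all large $s$, there are $\lambda>0$, $c$, $\Theta$ and a $1$-thin set $U$ such that $\mathbb P(S\text{ is }\lambda\text{-separated})\ge\delta$ and, with $a=1-c$,*

$$|U|\ge(1-\tau)p,\qquad q^2e(U)\le\ell+2\tau,\qquad\Theta\asymp s\lambda,\qquad0<\Theta\lesssim qa.$$

*Proof.* Let $\mathcal F$ be the family of recoverable sets of size at most $2s$. For large $s$, we have $\mathbb P(S\in\mathcal F)\ge\alpha-\delta$. Let $\lambda$ be the largest number with $\mathbb P(S\in\mathcal F,\ \lambda_S\ge\lambda)\ge\delta$. Then

$$\mathbb P(S\in\mathcal F,\ \lambda_S\le\lambda)\ge\alpha-2\delta=\alpha\exp(-\tau).$$

By Lemma 3, $S$ is $\lambda$-separated with probability at least $\delta$, and $4s\lambda$-flat with probability at least $\alpha\exp(-\tau)$. Lemma 6, applied at the latter level, gives every claim except the last.

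Since $|U|>2/q+2$, any $i,j\in U$ have a common non-neighbor $z\in U\setminus\{i,j\}$. Both $1-G_{iz}=a-A_{iz}$ and $1-G_{jz}$ are at most $a+\Theta$. Because $1-G_{ij}=\|X_i-X_j\|_2^2/(2n)$, the triangle inequality gives $1-G_{ij}\le4(a+\Theta)$.

Apply Lemma 7 to $\lfloor|U|/k\rfloor$ disjoint subsets of $U$ of size $k=\lfloor1/q\rfloor$. It yields $a+\Theta\gtrsim\lambda p\asymp\Theta/q$. Since $q\to0$, we obtain $\Theta\lesssim qa$. ∎

**Theorem 1.** *Under Assumption 1 and (4.1), $n\ge(1-o(1))m_\alpha$.*

*Proof.* Use the objects of Lemma 8, and let $I$ be a largest independent subset of $U$, of size $m$. The principal submatrix of $A$ on $I$ has rank at most $n+1$ and trace $am$. By thinness, its squared Frobenius norm is at most

$$m(a^2+\Theta^2/q)=ma^2(1+O(q)).$$

Hence (F5) gives $m\le(1+O(q))(n+1)$.

Write $|U|=\gamma p$. By (F3), $q^2t(\gamma p,m)\le\ell+2\tau$. If $m\le\gamma m_\alpha$, Lemma 1 yields

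$$m\ge\frac{\gamma^2\ell}{\ell+2\tau}\,m_\alpha.$$

The same inequality is immediate if $m>\gamma m_\alpha$. Since $\gamma\ge1-\tau$, $m_\alpha\to\infty$ and $\tau$ is arbitrary, the theorem follows. ∎

When $p$ is much larger, the bound doubles. The idea is to choose a well-conditioned spanning set of columns. Columns adjacent to only one member of this set fall into a few nearly parallel families. Lemma 7 shows that these families cannot be large, so almost every column is adjacent to at least two members.

**Theorem 2.** *Under Assumption 1 and (4.1), if $p\gg s^{5/2}$, then $n\ge(1-o(1))s^2/\ell$.*

*Proof.* We may assume $n\le s^2/\ell$. Theorem 1 and (2.2) then give $n\asymp s^2$. Use the objects of Lemma 8, and put $n'=\lceil(1+\tau)(n+1)\rceil$.

We claim that, for all large $s$, every $W\subseteq U$ with $|W|\ge\tau p$ satisfies

$$\max_{i\in W}\deg_W(i)\ge(2-8\tau)|W|/n'.\tag{4.2}$$

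Suppose that (4.2) fails for some $W$.

*Step 1: a spanning set.* The principal submatrix of $A$ on $W$ has rank $r$, with $1\le r\le n+1$. Let the rows of $Y$ be an orthonormal basis of its row space. By (F4), there is $B\subseteq W$ with $|B|=n'$, $\operatorname{rank}Y_B=r$ and $\|Y_B^\dagger\|_F^2\le|W|/\tau$. Put $\omega_j=Y_B^\dagger Y_j\in\mathbb R^B$. Then

$$A_{ij}=\sum_{z\in B}A_{iz}\,\omega_j(z)\quad(i,j\in W),\qquad\sum_{j\in W}\|\omega_j\|_2^2\le|W|/\tau.\tag{4.3}$$

Thinness and the symmetry of $E$ also give $\sum_{i\in W}\sum_{z\in B}E_{iz}^2\le n'\Theta^2/q$.

*Step 2: indices with at most one neighbor in $B$.* Since (4.2) fails, at least $4\tau|W|$ indices of $W$ have at most one neighbor in $B$. From these, discard

- the members of $B$;
- the indices with $\|\omega_i\|_2>1/\tau$;
- the indices with $\sum_{z\in B}E_{iz}^2>n'\Theta^2/(\tau^2s)$.

Each step discards at most $\tau|W|$ indices. For the first, this holds because $n'=o(p)$, and for the other two it is Markov's inequality. At least $\tau^2p$ indices remain.

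Assign to each remaining $i$ an element $z\in B$ such that $i$ has no neighbor in $B\setminus\{z\}$. Suppose that $i$ and $j$, possibly equal, are assigned the same $z$. Then (4.3) and the Cauchy–Schwarz inequality give

$$|A_{ij}-A_{iz}\,\omega_j(z)|\le\zeta:=\tau^{-2}\Theta\sqrt{n'/s}\asymp\sqrt s\,\Theta.\tag{4.4}$$

By Lemma 8, $\zeta/a\lesssim s^{3/2}/p\to0$.

*Step 3: nearly parallel columns.* Taking $j=i$ in (4.4) gives $A_{iz}\omega_i(z)\ge a-\zeta>0$. Divide the remaining indices into at most $2n'$ classes, according to $z$ and the sign of $A_{iz}$.

For $i,j$ in one class, the numbers $A_{iz}\omega_j(z)$ and $A_{jz}\omega_i(z)$ are positive, and their product is at least $(a-\zeta)^2$. One of them is therefore at least $a-\zeta$. By (4.4) and the symmetry of $A$, we get $A_{ij}\ge a-2\zeta$, that is, $G_{ij}\ge1-2\zeta$.

Cut the classes into sets of size $k=\lfloor\tau^2p/(4n')\rfloor\asymp p/s^2$. The leftovers contain at most $\tau^2p/2$ indices, so we obtain $R$ sets with $Rk\asymp p$. Here $k\to\infty$, $qk\to0$ and $Rqk\asymp s$. Lemma 7 applies and gives

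$$\sqrt s\,\Theta\asymp\zeta\gtrsim\lambda sk\asymp\Theta\,p/s^2.$$

This contradicts $p\gg s^{5/2}$ and proves (4.2).

*Step 4: counting edges.* Starting from $U$, repeatedly delete a vertex of largest degree until fewer than $\tau p$ vertices remain. By (4.2),

$$\ell+2\tau\ge q^2e(U)\ge q^2\sum_{\tau p\le N\le|U|}\frac{(2-8\tau)N}{n'}\ge(1-4\tau)(1-2\tau-o(1))\frac{s^2}{n'}.$$

Since $\tau$ is arbitrary, the theorem follows. ∎

## 5 Designs Attaining the Lower Bounds

### 5.1 A Sufficient Condition for Recovery

For $0<\nu\le1/(8p)$, let $J_\nu$ be the penalty with $\lambda_1=1-\nu p$ and $\lambda_2=\nu$. Then $J_\nu(\mathbf 1_K)=|K|(1-\nu|K|)$.

Our constructions need no knowledge of $S$ for tuning. Let $\tilde\beta$ solve

$$\min_\beta\Big\{\frac1{2n}\|y-X\beta\|_2^2+\frac12J_\nu(\beta)\Big\},\tag{5.1}$$

and put $\hat\sigma=\|y-X\tilde\beta\|_2/\sqrt n$. We use (1.2) with the penalty $J_\nu/(2\hat\sigma)$. This rescaling is the usual link between the two losses; see Sun and Zhang (2012).

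**Lemma 9.** *Let $\varnothing\ne S\subseteq T$, and suppose that*

$$|g_j-1|<\nu|S|/2\ \ (j\in S),\qquad|g_j|\le1-4\nu|T|\ \ (j\in T\setminus S),\qquad|g_j|\le\tfrac12\ \ (j\notin T).$$

*With probability tending to one as $\sigma\to0$, problem (1.2) with the above penalty has a unique solution, and this solution is a positive multiple of $\mathbf 1_S$. In particular, $S$ is recoverable.*

*Proof.* Put $k=|S|$ and $\Lambda=g(S)/J_\nu(\mathbf 1_S)$. The first hypothesis gives $\Lambda>1$. We show that

$$|g(K)|<\Lambda J_\nu(\mathbf 1_K)\qquad\text{for every nonempty }K\ne S.\tag{5.2}$$

Every entry of $g$ on $S$ exceeds every absolute entry off $S$. This proves (5.2) when $r:=|K|$ equals $k$.

If $r<k$, then $|g(K)|$ is at most the sum of the $r$ largest entries on $S$. The entries on $S$ differ by less than $\nu k$, so this sum is less than

$$r\,g(S)/k+\nu r(k-r)\le\Lambda r(1-\nu r).$$

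If $r>k$, then $J_\nu(\mathbf 1_K)-J_\nu(\mathbf 1_S)>(r-k)(1-2\nu r)$. It suffices to show that the $r-k$ largest absolute entries off $S$ have mean at most $1-2\nu r$, a number that is at least $3/4$. For $r\le2|T|$, each of these entries obeys the bound. For $r>2|T|$, at least half of them lie outside $T$, so their mean is at most $3/4$. This proves (5.2).

Now put

$$v=X^\top(y-bX\mathbf 1_S)/n=(1-b)g+\sigma X^\top\epsilon/n,$$

and choose $b$ so that $v(S)=J_\nu(\mathbf 1_S)/2$. At $\sigma=0$, we have $b=1-1/(2\Lambda)>0$ and $v=g/(2\Lambda)$. By (5.2) and continuity, with probability tending to one as $\sigma\to0$, we have $b>0$ and $|v(K)|<J_\nu(\mathbf 1_K)/2$ for all nonempty $K\ne S$.

On this event, Lemma 2 shows that $b\mathbf 1_S$ solves (5.1). The fitted values in (5.1) are unique, so the residual norm of $b\mathbf 1_S$ is $\sqrt n\,\hat\sigma$, which is almost surely positive. The gradient of the square-root loss at $b\mathbf 1_S$ is $-v/\hat\sigma$. Hence $b\mathbf 1_S$ also solves (1.2).

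By convexity of the loss, any solution $\beta$ of (1.2) satisfies $\langle v,\beta\rangle=J_\nu(\beta)/2$. Lemma 2 places it on the ray through $\mathbf 1_S$. The loss is strictly convex on that ray, since $y$ is almost surely not a multiple of $X\mathbf 1_S\ne0$. Uniqueness follows. ∎

### 5.2 Two Constructions

The first design places the columns on mutually orthogonal circles. This is the configuration of Lenz from the unit distance problem; see Erdős (1960). The second gives each group one private row and distinguishes the members of a group through rows shared by all columns.

**Theorem 3.** *Under Assumption 1, $n_\alpha\le(2+o(1))m_\alpha$. If also $p\ll s^{5/2}/\sqrt{\log s}$, then $n_\alpha\le(1+o(1))m_\alpha$.*

*Proof.* Fix $\tau>0$ and put $m=\lceil(1+\tau)m_\alpha\rceil$. If $m\ge p$, take $X=\sqrt p\,I_p$. Lemma 9 with $T=S$ shows that every nonempty set is recoverable, so $n_\alpha\le m$.

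Suppose that $m<p$. Then (2.2) gives $p\gtrsim s^2$ and $m\asymp s^2$. Split the indices as equally as possible into $m$ groups, of size at most $d=\lceil p/m\rceil\asymp p/s^2$. Let $\pi(j)$ be the group of $j$.

Call $S$ *good* if its elements lie in distinct groups and $s/2\le|S|\le2s$. By (F2) and Lemma 1,

$$\mathbb P(S\text{ is good})\ge(1-q^2)^{t(p,m)}-o(1)\ge\alpha^{1/(1+\tau)}-o(1).\tag{5.3}$$

Note that $\alpha^{1/(1+\tau)}>\alpha$. For a good set $S$, let $T$ be the union of the groups that meet $S$. Then $|T|\le2sd$.

*First design.* Let $n=2m$. If $j$ is the $r$th member of its group, put

$$X_j=\sqrt n\,\big(\cos(r/d)\,\mathbf e_{2\pi(j)-1}+\sin(r/d)\,\mathbf e_{2\pi(j)}\big).$$

For a good set, $g$ equals one on $S$, lies in $(0,\cos(1/d)]$ on $T\setminus S$, and vanishes off $T$. Lemma 9 applies with $\nu=(1-\cos(1/d))/(8p)$. By (5.3), $n_\alpha\le2m$ for large $s$.

*Second design.* Put

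$$\kappa=2sd/p\asymp1/s,\qquad N=\lceil2^{15}d^2s\log p\rceil,\qquad n=m+N.$$

Let $u_1,\dots,u_p$ be independent and uniform on $\{\pm N^{-1/2}\}^N$, and put

$$X_j=\sqrt n\,\big(\sqrt{1-\kappa}\,\mathbf e_{\pi(j)},\ \sqrt\kappa\,u_j\big)\in\mathbb R^m\times\mathbb R^N.$$

For a good set $S$, write $\Delta_j=\sum_{i\in S\setminus\{j\}}\langle u_i,u_j\rangle$. Then

$$g_j=\begin{cases}1+\kappa\Delta_j,&j\in S,\\ 1-\kappa+\kappa\Delta_j,&j\in T\setminus S,\\ \kappa\Delta_j,&j\notin T.\end{cases}$$

Given $u_j$, the variable $\Delta_j$ is a sum of at most $2sN$ independent signs, divided by $N$. Hoeffding's inequality gives

$$\mathbb P\big(|\Delta_j|\ge1/(64d)\big)\le2\exp\big(-N/(2^{14}d^2s)\big)\le2p^{-2}.$$

Take a union bound over $j$ and average over $S$. It follows that some realization of the vectors $u_j$ has $\max_j|\Delta_j|<1/(64d)$ for all good sets outside a family of probability at most $2/p$.

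For these sets, Lemma 9 applies with $\nu=1/(8p)$, because $\kappa\to0$ and

$$\frac{\kappa}{64d}=\frac{s}{32p}\le\frac{\nu|S|}2,\qquad4\nu|T|\le\frac\kappa2.$$

By (5.3), $n_\alpha\le m+N$ for large $s$. If $p\ll s^{5/2}/\sqrt{\log s}$, then $N\asymp p^2s^{-3}\log p=o(m)$.

Letting $\tau$ tend to zero proves both claims. ∎

Combining the lower and upper bounds gives the main result.

**Theorem 4 (Optimal Sample Size).** *Under Assumption 1,*

$$(1-o(1))m_\alpha\le n_\alpha\le(2+o(1))m_\alpha,$$

*and hence $n_\alpha\asymp\min\{p,s^2\}$. Moreover, $n_\alpha\sim m_\alpha$ if $p\ll s^{5/2}/\sqrt{\log s}$, and $n_\alpha\sim2m_\alpha$ if $p\gg s^{5/2}$. In particular, (1.3) holds.*

*Proof.* By (2.2), $m_\alpha\asymp\min\{p,s^2\}$. The same bounds give $m_\alpha\sim p$ when $p\ll s^2$, and $m_\alpha\sim s^2/(2\ell)$ when $p\gg s^2$. The claims now follow from Theorems 1–3. ∎

*Remark.* Theorem 4 also holds for the least-squares clustered Lasso of She (2010). Its optimality condition gives the same inclusion in the proof of Lemma 3, and the proof of Lemma 9 already shows that $b\mathbf 1_S$ solves (5.1).

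## 6 Conclusion

For a single cluster on a Bernoulli support, with $s\to\infty$ and $s/p\to0$, we showed that SRCL needs on the order of $\min\{p,s^2\}$ observations to recover a fixed proportion of supports, each with probability above $1/2$. We also found the leading constant outside a window of relative width about $\sqrt{\log s}$. The prediction bound of Wang, Xiao and Shi (2026) therefore cannot be strengthened to such a recovery guarantee when $n\ll\min\{p,s^2\}$, whatever is assumed about the design, the tuning or the signal strength.

The constant inside the window from $s^{5/2}/\sqrt{\log s}$ to $s^{5/2}$ remains open. The constructions were analyzed only for sufficiently small noise, so the best trade-off between sample size and noise level is also open. Finally, the lower bounds concern exact ties produced by the penalty itself, and do not apply to thresholded or adaptively weighted versions of the estimator.
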